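# Tuning the Time Warp Edit Distance: Subcubic Algorithms for the Gap Penalty, Conditional Lower Bounds for the Stiffness

Claude

*Autonomous unpublished manuscript*

**JANUARY 2027**

**Abstract**: The time warp edit distance depends on a gap penalty and a stiffness, which are tuned by running a quadratic dynamic program once per candidate value. We determine when exact computation can avoid this repetition. For two series of length $n$, any $K\le n^3$ gap penalties or time offsets cost $\tilde O(n^2K^{2/3})$ operations in total. In particular, all gap penalties together cost $\tilde O(n^{8/3})$, for this distance and for general sequence alignment with a linear gap penalty. The stiffness also admits a polynomial saving on regularly sampled series. For arbitrary time stamps it admits none, assuming the Strong Exponential Time Hypothesis (SETH). Assuming the Exponential Time Hypothesis (ETH), exact tuning of a nearest neighbor rule with arbitrary time stamps has complexity $n^{\Theta(\log n)}$, already for three scalar series. Unconditionally, the distance has $n^{\Theta(\log n)}$ linear pieces in the stiffness in the worst case.

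# I. Introduction

Marteau [1][2] introduced the family $\delta_{\lambda,\gamma}$ of time warp edit distances and showed that it increases with the gap penalty $\lambda$ and the stiffness $\gamma$. In practice a member of the family is selected by grid search, at a cost of $O(n^2)$ per grid point and per pair of series. We ask what it costs to compute with the whole family exactly, and we establish the following.

1. <u>Proposition 1</u>: $K\le n^3$ gap penalties and time offsets cost $\tilde O(n^2K^{2/3})$. On regularly sampled series, $K\le n^5$ choices of all the parameters cost $\tilde O(n^2K^{4/5})$.

2. <u>Proposition 2</u>: With irregular time stamps, $\delta_{\lambda,\gamma}$ simulates simple register programs whose input is $\gamma$.

3. <u>Proposition 3</u>: These programs can read the digits of their input.

4. <u>Proposition 4</u>: Under SETH, grid search over $\gamma$ is optimal up to subpolynomial factors for arbitrary time stamps.

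5. <u>Proposition 5</u>: Exact tuning takes time $n^{O(\log n)}$. Under ETH this is optimal for arbitrary time stamps.

6. <u>Proposition 6</u>: For arbitrary time stamps, the worst-case number of linear pieces in $\gamma$ is $n^{\Theta(\log n)}$, and distance comparisons have VC dimension $\Theta(\log^2 n)$.

Parametric sequence alignment [3][4][5] spends quadratic time per linear piece. For a variable gap penalty this gives $O(n^3)$ with real costs and $O(n^{8/3})$ with bounded integer costs. We know of no earlier polynomial improvement, and we lower these bounds to $\tilde O(n^{8/3})$ and $\tilde O(n^{29/12})$. The tabulation of blocks [6] and the Monge property of their boundary distances [7][8][9] are classical. Here one table serves all parameter values.

Quadratic lower bounds for a single evaluation of edit and warping distances are proved in [10][11], from which we borrow the cyclic shift used in Proposition 4. Indexing lower bounds that cover $\delta_{\lambda,\gamma}$ appear in [12]. There a whole series arrives at query time, whereas here both series are known and only one number changes.

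Parametric shortest paths have $n^{O(\log n)}$ pieces [13]. This is attained in general graphs [14][15] and in planar graphs [16], when each edge weight can be chosen freely. The recursion in Proposition 3 reformulates the construction of [14][15], and its cancellation of unknown register contents recalls [17]. We use it as a subroutine for testing formulas, and we realize it with two scalar series. Sample complexity bounds for alignment parameters were studied in [18].

# II. Definitions

A series $A$ of length $p$ has samples $a'_i=(a_i,t_{a_i})$, with real values and strictly increasing time stamps. A series $B$ of length $q$ has samples $b'_j$. We set $a'_0=b'_0=(0,0)$ and $d(a',b')=|a-b|+\gamma|t_a-t_b|$. The $i$-th *segment* of $A$ runs from $a'_{i-1}$ to $a'_i$.

The *alignment graph* has vertices $(i,j)$ with $0\le i\le p$ and $0\le j\le q$. The edges entering $(i,j)$ have the lengths

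$$\begin{aligned}
&d(a'_i,a'_{i-1})+\lambda &&\text{from }(i-1,j)&&\text{(deletion)},\\
&d(b'_j,b'_{j-1})+\lambda &&\text{from }(i,j-1)&&\text{(deletion)},\\
&d(a'_i,b'_j)+d(a'_{i-1},b'_{j-1}) &&\text{from }(i-1,j-1)&&\text{(match)}.
\end{aligned}$$

As in [1], $\lambda$ is omitted along the two axes. The distance $\delta_{\lambda,\gamma}(A,B)$ is the length of a shortest path from $(0,0)$ to $(p,q)$.

Throughout, $n$ bounds the lengths and $\tilde O$ hides powers of $\log n$. A *window* of $B$ is a series made of consecutive samples of $B$. The series $B+\tau$ is obtained by adding $\tau$ to the stamps of $b'_1,\dots,b'_q$. Two series are *regularly sampled* if their stamps form arithmetic progressions with the same difference $\Delta$.

Upper bounds count arithmetic operations and comparisons. Lower bounds refer to the usual bit cost. ETH states that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. SETH states that for every $\varepsilon>0$ there is a clause width $\omega$ for which $\omega$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

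# III. Proposition 1: Evaluations for many parameter values can share their work

*Proposition 1:* Fix $A$ and $B$. A query specifies $\lambda$, $\tau$ and a window $B'$ of $B$, and asks for $\delta_{\lambda,\gamma}(A,B'+\tau)$. Queries may depend on earlier answers.

(a) If $\gamma$ is fixed in advance, $K\le n^3$ queries cost $\tilde O(n^2K^{2/3})$ in total.

(b) If $A$ and $B$ are regularly sampled and each query also specifies $\gamma$, then $K\le n^5$ queries cost $\tilde O(n^2K^{4/5})$ in total.

*Proof:* Let $s_0\le n$ be a power of two. For $s=1,2,4,\dots,s_0$, tile $[1,p]\times[1,q]$ by nested square *blocks* of side $s$, truncated at the border.

### P1: crossing a block

Consider a block $[i_0,i_1]\times[j_0,j_1]$. Its *inputs* are its vertices with $i=i_0$ or $j=j_0$. Its *outputs* are those with $i=i_1$ or $j=j_1$. Order both sets along the boundary, from $(i_1,j_0)$ to $(i_0,j_1)$.

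Let $M[u,v]$ be the distance from input $u$ to output $v$, possibly infinite. If $f$ denotes the distance from the origin, then
$$f(v)=\min_u\,\bigl(f(u)+M[u,v]\bigr).$$
For $u<u'$ and $v<v'$, a path from $u$ to $v'$ meets every path from $u'$ to $v$. Exchanging their tails gives
$$M[u,v]+M[u',v']\le M[u,v']+M[u',v].$$
Hence the least minimizing input is nondecreasing in $v$. We find it for the middle output and recurse on both halves. This computes $f$ on all outputs from $\tilde O(s)$ entries of $M$.

### P2: one table for all parameter values

Call a block *one-sided* for $\tau$ if the condition $t_{a_i}-t_{b_j}\ge\tau$ holds at all of its vertices or at none. In such a block
$$|t_{a_i}-t_{b_j}-\tau|=\eta\,(t_{a_i}-t_{b_j}-\tau)$$
for a fixed sign $\eta$. We tabulate every block for both signs, with this substitution made.

A path from $u$ to $v$ with $k$ matches has $\|v-u\|_1-2k$ deletions. Its length is therefore
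$$c+\lambda\|v-u\|_1-2k(\lambda+\eta\gamma\tau),$$
where $c$ is its length at $\lambda=\tau=0$ after the substitution. Dynamic programming over the input, the current vertex and $k\le s$ finds the least $c$ for all $(u,v,k)$ in $O(s^4)$ operations. For each $(u,v)$ we store the lower envelope of the resulting lines, as functions of $\lambda+\eta\gamma\tau$. One binary search then gives $M[u,v]$ for any query. All the tables together cost $\sum_s O((n/s)^2s^4)=O(n^2s_0^2)$.

In case (b), let $\sigma$ be the sum of $(i-i_0)-(j-j_0)$ over the endpoints $(i,j)$ of the matches of a path. Then $|\sigma|\le s^2$, and the length of the path is
$$c+(\lambda+\gamma\Delta)\|v-u\|_1+\mu k+2\eta\gamma\Delta\sigma .$$
Now $c$ involves only the sample values, and $\mu$ depends only on the block and the query. The least $c$ for all $(u,v,k,\sigma)$ is found in $O(s^6)$ operations. Each $(u,v)$ yields $O(s^3)$ affine functions of two variables. A three-dimensional convex hull and planar point location [19] evaluate their minimum in logarithmic time, after $\tilde O(s^3)$ preprocessing. All the tables together cost $\tilde O(n^2s_0^4)$.

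### P3: answering a query

Let $B'$ consist of the samples $j_0,\dots,j_1$. We compute directly, in $O(n)$ operations, the distances to the first row and column of the rectangle $[1,p]\times[j_0,j_1]$.

We then visit the blocks of side $s_0$ that overlap this rectangle, in lexicographic order. A block that is one-sided and contained in the rectangle is crossed using P1 and P2. Any other block is split, and its children are treated in the same way. Blocks of side 1 are crossed directly.

The condition $t_{a_i}-t_{b_j}\ge\tau$ is preserved when $i$ increases or $j$ decreases. So each antidiagonal of blocks of side $s$ contains at most one block that is not one-sided. The boundary of the rectangle meets $O(n/s)$ blocks. Thus $O(n/s)$ blocks of side $s$ are split, and a query costs
$$\tilde O\Bigl((n/s_0)^2s_0+\sum_s (n/s)\,s\Bigr)=\tilde O(n^2/s_0).$$
Taking $s_0=\Theta(K^{1/3})$ proves (a). Taking $s_0=\Theta(K^{1/5})$ proves (b). □

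*Corollary:* Fix $\gamma$.

(i) The whole function $\lambda\mapsto\delta_{\lambda,\gamma}(A,B)$ on $[0,\infty)$ can be computed in $\tilde O(n^{8/3})$ operations. The same holds for any alignment graph with real edge weights in which $\lambda$ is added to the non-diagonal edges. If those weights are integers bounded by a constant, $\tilde O(n^{29/12})$ operations suffice.

(ii) The minimum of $\delta_{\lambda,\gamma}(A,B+\tau)$ over all real $\tau$ can be computed in $\tilde O(n^{10/3})$ operations, and in $\tilde O(n^{8/3})$ for regularly sampled series.

(iii) The distances from $A$ to all windows of length $n$ of a series of length $n'\ge n$, each with its own prescribed offset, can be computed in $\tilde O(n'n^{5/3})$ operations.

Proof: (i) The function is concave, with integer slopes in $[0,2n]$. A query can also return the slope of the optimal path that it finds. The method of Eisner and Severance [5] repeatedly queries the intersection of two known supporting lines. It recovers the function with a number of queries linear in the number of pieces, so $K=O(n)$. When $\tau$ plays no role, P1–P3 use nothing about the edge weights except their dependence on $\lambda$.

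For bounded integer weights, keep only the lower envelope at each vertex in P2. Its lines correspond to vertices of a convex lattice polygon in a square of side $O(s)$. Such a polygon has $O(s^{2/3})$ vertices (see [3]). The tables now cost $O(n^2s_0^{5/3})$, and only $O(n^{2/3})$ queries are needed. Take $s_0=\Theta(n^{1/4})$.

(ii) The numbers $t_{a_i}-t_{b_j}$, for $0\le i\le p$ and $1\le j\le q$, cut the line into intervals on which every edge length is affine in $\tau$. On each interval the distance is concave and nonnegative. Its minimum is therefore attained at one of these numbers. There are $O(n^2)$ of them, and $O(n)$ under regular sampling.

(iii) Cover the long series by $O(n'/n)$ overlapping pieces of length at most $2n$, and make at most $n$ queries in each. □

# IV. Proposition 2: $\delta_{\lambda,\gamma}$ simulates register programs

Fix an odd integer $D=2E+1\ge3$. A *program* has a real input $x$ and one integer register $r$, initially 0. It is a list of $L$ instructions of two kinds.

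- $\mathrm{pay}(f,c)$ charges $f(r)+crx$. Here $c$ is an integer and $f$ is an integer table on $[-LE,LE]$, extended by 0.
- $\mathrm{move}(h)$ adds a freely chosen integer $z\in[-E,E]$ to $r$ and charges $hz^2$. Here $h\ge0$ is an integer.

A *run* is a choice of all the $z$'s. The *value* $V(x)$ is the least total charge of a run.

An $I\times J$ *array*, with $I\le J$, is a family of programs indexed by $\alpha\le I$ and $\beta\le J$ that differ only in their tables. The table of instruction $t$ must have the form $e_t(\alpha)f_{t,\beta}$, with a *switch* $e_t(\alpha)\in\{0,1\}$. We write $V_{\alpha,\beta}$ for the values.

*Proposition 2:* Take an array and a positive integer $X$. Let $Z$ bound $X$ and the absolute values of all numbers in the array. In time $J\,(LD\log(2JZ))^{O(1)}$ one can construct series $A,B$, an integer $N>0$ and an affine function $\kappa$ such that, for all $\lambda\in[0,1]$ and $x\in[0,X]$,

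$$\Bigl|\frac{\delta_{\lambda,\,x/X}(A,B)}{N}-\kappa(x)-\min_{\beta_1<\dots<\beta_I}\sum_{\alpha=1}^{I}V_{\alpha,\beta_\alpha}(x)\Bigr|\le\frac14. \quad (1)$$

The lengths are at most $J(LD)^{O(1)}$. Values and stamps are integers bounded by $(JLDZ)^{O(1)}$, and the stamps of $B$ are $1,2,3,\dots$. For a given $Z$, the objects $A$, $N$ and $\kappa$ do not depend on the tables $f_{t,\beta}$.

*Proof:*

### P1: from words to series

Let $u=u_1\dots u_P$ and $v=v_1\dots v_Q$ be words of nonzero integers. Give the letters of $u$ integer *dates* $0=\theta_1\le\dots\le\theta_P$, and assume $|u_i|\ge X\theta_P$ for all $i$.

A *matching* is an order-preserving partial pairing of letters of $u$ with letters of $v$ of the same sign. The letter $u_i$ *loses* $\max(|u_i|-|v_j|,0)$ if it is paired with $v_j$. It loses $|u_i|-x\theta_i$ if it is unpaired. All losses are nonnegative. Let $\ell_x(u,v)$ be the least total loss.

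Put $n=2\max(P,Q)+1$, $N_0=4n^2$ and $N=4N_0$. The two series have the values
$$0,\,N_0u_1,\,0,\dots,N_0u_P,\,0\qquad\text{and}\qquad 0,\,N_0v_1,\,0,\dots,N_0v_Q,\,0 .$$
Sample $j$ of $B$ has stamp $j$. Sample $j$ of $A$ has stamp $j+N_0X\theta_{\lceil j/2\rceil}$, where $\theta_{P+1}=\theta_P$. Each letter thus produces an *outgoing* segment and a *returning* segment.

Replace $\lambda$ by 0 and remove the summand $j$ from all stamps. Since $\gamma=x/X\le1$, each edge length changes by at most $2n$. The distance therefore changes by at most $4n^2=N/4$. We compute the modified distance in units of $N_0$.

Deleting everything costs $2\sum|u_i|+2\sum|v_j|+x\theta_P$. Now consider what is saved by matching a segment of $u_i$ with a segment of $v_j$ instead of deleting both.

- The saving on time stamps is $-2x\theta_i$.
- The saving on values is $|u_i|+|v_j|-|u_i-v_j|$ if both segments are outgoing or both are returning. This equals $2\min(|u_i|,|v_j|)$ for equal signs and 0 for opposite signs.
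- The saving on values is 0 if one segment is outgoing and the other is returning.

A match that involves an initial flat segment has no positive saving.

The matches with positive saving thus form two matchings of the words, one from outgoing segments and one from returning segments. Conversely, any matching of the words can be used for both kinds at once. The best total saving is therefore
$$4\max_{\text{matchings}}\sum_{(i,j)}\bigl(\min(|u_i|,|v_j|)-x\theta_i\bigr)=4\Bigl(\sum_i(|u_i|-x\theta_i)-\ell_x(u,v)\Bigr).$$
It follows that $\delta_{\lambda,x/X}(A,B)/N$ is within $1/4$ of

$$\ell_x(u,v)+\tfrac12\sum|v_j|-\tfrac12\sum|u_i|+x\Bigl(\tfrac14\theta_P+\sum\theta_i\Bigr). \quad (2)$$

### P2: from programs to stages

In this step we discard terms that are affine in $x$ and independent of the run and of the tables.

Let $W=2EL$. Replace $r$ by the counter $s=r+E\cdot(\text{number of moves made})$, which lies in $[0,W]$. An instruction $\mathrm{move}(h)$ becomes $2E$ optional increments of $s$, charged $h(2z+1)$ for $z=-E,\dots,E-1$. These charges are nondecreasing, so the cheapest $E+z$ of them total $h(z^2-E^2)$, as required.

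The charge $crx$ becomes a sum of $W$ terms $|c|\,x\,\mathbf 1_S(s)$. For $j=1,\dots,W$, the set $S$ is $\{s\ge j\}$ if $c\ge0$, and $\{s<j\}$ otherwise. For any $H_0$ and $\theta$, each such term can be replaced by
$$(H_0-x\theta)\,\mathbf 1_S(s)+\bigl(H_0-x(\theta+|c|)\bigr)\,\mathbf 1_{S^c}(s).$$
We start with $\theta=0$ and increase $\theta$ by $|c|$ after each such term, going through $\alpha=1,\dots,I$ in turn. We then set $H_0=1+X\theta$ for the final $\theta$.

Every program is now a list of $T=O(LW)$ *stages* of three kinds.

- A *table stage* charges $e(\alpha)f(s)$.
- A *step stage* optionally increments $s$, for a given charge.
- A *skip stage* charges $H_0-x\theta$ if $s$ lies in a given set $S$.

The numbers $\theta$ are nondecreasing along the stages and from each $\alpha$ to the next.

### P3: from stages to words

We construct positive words $u^\alpha$ and $v^\beta$ such that

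$$\ell_x(u^\alpha,v^\beta)=V_{\alpha,\beta}(x)+\kappa_\alpha(x), \quad (3)$$

where $\kappa_\alpha$ is affine and independent of $\beta$ and of the tables.

The word $u^\alpha$ has distinguished positions $\pi_0<\dots<\pi_{2T}$, called *slots*, which include its first and last positions. Stage $t$ uses the slots numbered $2t-2$, $2t-1$ and $2t$. The letters are as follows, for a large integer $H$.

- Between consecutive slots there are $2W+2T$ *pads* of height $H$.
- Between the first two slots of a skip stage there is also one *light letter*, of height $H_0$ and date $\theta$.
- Each slot holds a *probe* of height $2H$. The exception is the middle slot of a table stage whose switch is 0, which holds a pad.

Every other letter takes the date of the last light letter before it in $u^1\dots u^I$, or 0 if there is none.

The word $v^\beta$ is $2W$ letters longer than $u^\alpha$. For $-T\le o\le2W+T$, its letter at position $\pi_j+o$, if it exists, has height $2H-F-\varphi_j(o)$. These ranges of positions are disjoint. All remaining letters have height $2H$. The integer functions $\varphi_j$ are defined below, $F$ is a bound on all $|\varphi_j|$, and $H=2F(2T+1)+H_0+1$.

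All letters of $v^\beta$ lie in $[H,2H]$. Hence paired pads and paired light letters lose nothing. The identity matching loses at most $2F(2T+1)$, and a single unpaired pad or probe loses more. So an optimal matching pairs all pads and probes.

In such a matching, let slot $j$ be paired with position $\pi_j+o_j$. There are at most $T$ light letters, so the *offset* $o_j$ lies in $[-T,2W+T]$. A probe in slot $j$ therefore loses $F+\varphi_j(o_j)$. We have $o_j\ge o_{j-1}$, unless an unpaired light letter lies between the two slots, in which case $o_j\ge o_{j-1}-1$.

Conversely, take offsets with $o_0\ge0$ and $o_{2T}\le2W$ that decrease only across light letters, and then only by 1. They are realized by pairing the letters after each slot consecutively, leaving a light letter unpaired exactly where the offset decreases.

We now define *penalties* and *ordinary charges*. There is a penalty of 1 if $o_0\ne0$, and a penalty of 1 for each odd $o_{2t}$. A stage whose three offsets are $(o,o',o'')$ contributes as follows. In each case we also describe when its penalty vanishes, given that $o=2s$ and $o''$ is even.

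**1st Case:** table stage. The penalty is $o''-o$. It vanishes only for $(2s,2s,2s)$. The ordinary charge is $f(o'/2)$ for even $o'$, and 0 otherwise. The middle slot carries this charge and no penalty, so putting a pad there switches the table off.

**2nd Case:** step stage. The penalty is
$$\bigl(\lfloor o'/2\rfloor-\lfloor o/2\rfloor\bigr)+\bigl(\lceil o''/2\rceil-\lceil o'/2\rceil\bigr).$$
It vanishes only for $(2s,2s,2s)$ and $(2s,2s+1,2s+2)$. The ordinary charge is that of the increment if $o'$ is odd, and 0 otherwise.

**3rd Case:** skip stage. The penalty is $\lceil o''/2\rceil-\lfloor o/2\rfloor$, plus 1 if $o'$ is not of the form $2j-\mathbf 1_S(j)$. Since $o-1\le o'\le o''$, it vanishes only for $(2s,\,2s-\mathbf 1_S(s),\,2s)$. If $s\in S$, the light letter is unpaired and loses $H_0-x\theta$. Otherwise it can be paired at no loss.

For offsets that come from a matching, every penalty is a nonnegative integer, whatever the parities. Every penalty is also a sum of functions of single offsets. We can therefore choose the $\varphi_j$ so that
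$$\sum_j\varphi_j(o_j)=\text{ordinary charges}+M\cdot\text{penalties},\qquad M=T(H_0+2ZD)+1 .$$
Each ordinary charge is at most $ZD$ in absolute value, and the light letters lose at most $TH_0$ in total. A matching without penalty exists, namely the one that never increments the counter. So optimal matchings have no penalty.

By the three cases, offset sequences without penalty correspond to runs of the stages. Their least loss is the charge of the run plus $F$ times the number of probes. This proves (3). The bound $F$ can be chosen using $Z$, without reference to the tables.

### P4: from one program to the array

Let $M'=1+\sum_{\alpha,i}u^\alpha_i$ and $G=2H+(J+1)M'$. Let $u$ be the concatenation, over $\alpha$, of the words
$$(-G)\;\;u^\alpha\;\;(G).$$
Let $v$ consist of one positive letter $g_0$ followed by the concatenation, over $\beta$, of the words
$$\bigl(-G+(J-\beta)M'\bigr)\;\;v^\beta\;\;\bigl(G-\beta M'\bigr).$$
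The letters around each $u^\alpha$ and $v^\beta$ are its *markers*. Those of $u$ are dated like pads. We take $g_0=1+\sum_{\beta,j}(2H-v_j^\beta)$, which makes $\sum|v_j|$ independent of the tables.

Consider the two markers of $u^\alpha$. If either is unpaired, it loses at least $(J+1)M'$. Otherwise the first is paired with the first marker of some $v^\beta$, since $v$ has no other negative letters. If the second is paired with a non-marker, that letter has height at most $2H$, and the loss is again at least $(J+1)M'$. In the remaining case it is paired with the second marker of some $v^{\beta'}$ with $\beta'\ge\beta$, and the two markers lose $(J+\beta'-\beta)M'$.

So the markers of $u^\alpha$ lose $JM'$ when they are paired with the two markers of one $v^\beta$. They lose at least $(J+1)M'$ in all other cases. Pairing only markers, with $\beta=\alpha$, gives a total loss below $IJM'+M'$. Hence an optimal matching confines each $u^\alpha$ to a single $v^{\beta_\alpha}$, and
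$$\ell_x(u,v)=IJM'+\min_{\beta_1<\dots<\beta_I}\sum_\alpha\ell_x(u^\alpha,v^{\beta_\alpha}).$$
Together with (2) and (3), this gives (1). Each $u^\alpha$ and $v^\beta$ has $O(T(W+T))$ letters, and all constants used are polynomial in $J,L,D,Z$. The bounds on size and time follow. □

# V. Proposition 3: A program can read the digits of its input

Let $m\ge1$, $X=D^m$ and $D_k=D^{m-k}$. Every integer $y$ with $|y|<X/2$ has a unique expansion $y=\sum_{k=1}^m y_kD_k$ with digits $y_k\in[-E,E]$. Let $\xi=x-x_0$, where $x_0\in[0,X]$ is a fixed multiple of $1/8$.

For $1\le k\le m$, a sign $\eta=\pm1$ and weights $w_k$, we define two routines.

- $\mathrm{test}_k(c)$ pays $2cr\xi$. Then, for $l=1,\dots,k-1$, it pays $cD_lr^2$, calls $\mathrm{add}_l^{+}$, pays $-cD_lr^2$ and calls $\mathrm{add}_l^{-}$.
- $\mathrm{add}_k^{\eta}$ consists of $\mathrm{test}_k(\eta w_k)$, then $\mathrm{move}(w_kD_k)$, then $\mathrm{test}_k(-\eta w_k)$.

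When expanded, $\mathrm{add}_k^\eta$ has $L_k=3+4\sum_{l<k}(L_l+1)=4\cdot5^{k-1}-1$ instructions.

A *script* is a concatenation of calls $\mathrm{add}_k^\eta$, *free moves* $\mathrm{move}(0)$, and *checks* $\mathrm{pay}(f,0)$ with $0\le f\le2$. If it has $L$ instructions in all, we take
$$\rho=16L^3D^2X,\qquad w_k=\rho^{\,m+1-k}.$$
Since 4 divides $\rho$, all its tables are integral. Its numbers are bounded by $Z=(LDX)^{O(m)}$.

A run is *faithful* to $y$ if the central move of every call $\mathrm{add}_k^\eta$, including nested calls, chooses $\eta y_k$.

*Proposition 3:* Let $y$ be an integer with $|y|<X/2$ and $|\xi-y|\le3/8$. Then every optimal run of a script is faithful to $y$. In a faithful run, each call $\mathrm{add}_k^\eta$ changes the register by $\eta y_k$. The charge of a faithful run is the charge of its checks plus

$$\Phi(x)=\sum_{k=1}^m N_kw_k\,(D_ky_k^2-2y_k\xi_k),$$

where $\xi_k=\xi-\sum_{l<k}D_ly_l$ and $N_k$ is the number of calls $\mathrm{add}_k^\pm$.

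Proof: An instruction has *level* $k$ if it belongs to a call $\mathrm{add}_k^\pm$ but not to a call nested inside it.

Suppose that all calls of levels below $k$ are faithful. By induction on the level, each $\mathrm{add}_l^\eta$ with $l<k$ changes the register by $\eta y_l$, and $\mathrm{test}_k$ leaves it unchanged. When entered with register $r$, the level-$k$ instructions of $\mathrm{test}_k(c)$ charge
$$2cr\xi+\sum_{l<k}cD_l\bigl(r^2-(r+y_l)^2\bigr)=2cr\xi_k-c\sum_{l<k}D_ly_l^2 .$$
In a call $\mathrm{add}_k^\eta$ the last sum cancels between the two tests. If its central move chooses $\eta z$, its level-$k$ instructions charge

$$2\eta w_kr\xi_k+w_kD_kz^2-2\eta w_k(r+\eta z)\xi_k=w_k(D_kz^2-2z\xi_k). \quad (4)$$

This does not depend on $r$, which proves the statements about faithful runs.

We have $|\xi_{k+1}|\le(D_k-1)/2+3/8$. For $z=y_k+e$ with $e\ne0$, the value (4) therefore exceeds its value at $y_k$ by
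$$w_k(D_ke^2-2e\xi_{k+1})\ge w_k/4 .$$

Now take an unfaithful run, and let $k$ be the lowest level of an unfaithful call. Compare it with any faithful run. By (4), the charges agree at the levels below $k$, and the unfaithful run pays at least $w_k/4$ more at level $k$. Since $|r|\le LD$ and $|\xi|\le X/2$, each remaining instruction charges at most $(w_k/\rho)X(LD)^2$ in absolute value. These instructions can offset at most $2L(w_k/\rho)X(LD)^2=w_k/8$. So the unfaithful run is not optimal. □

*Clause scripts.* Consider a formula on $\nu$ variables with distinct clauses of width at most a constant $\omega$. Split some or all of its variables into $m=\lceil\sqrt\nu\rceil$ groups whose sizes differ by at most one. Let $g$ be the largest size, and put $D=2^g+1$. For each group, fix a surjection from the digits onto the assignments of that group. Every $y$ then encodes an assignment of the grouped variables, and every such assignment is encoded.

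For a clause $\chi$, choose groups $k_1,\dots,k_\omega$, with repetition allowed, that contain all its grouped variables. The *script of $\chi$* calls $\mathrm{add}^+_{k_e}$ exactly $D^{e-1}$ times for each $e\le\omega$. It then performs one check and makes the same calls with the sign $-$.

In a faithful run entered with $r=0$, the check sees $r=\sum_eD^{e-1}y_{k_e}$. This number determines the digits $y_{k_e}$. We set $f_\chi(r)=1$ if $|r|<D^\omega/2$ and the digits of $r$ make no literal of $\chi$ true, and $f_\chi(r)=0$ otherwise.

There are $O(\nu^\omega)$ clauses. For the concatenation of their scripts we obtain

$$LD=2^{O(\sqrt\nu)},\qquad \log Z=O(\nu^{3/2}). \quad (5)$$

# VI. Proposition 4: Under SETH, grid search over the stiffness is optimal for arbitrary time stamps

*Proposition 4:* Assume SETH. Fix $\zeta>0$, $\varepsilon\in(0,1)$ and a rational $\lambda\in[0,1]$. No algorithm computes $\delta_{\lambda,\gamma}(A,B)$ at up to $K=\lceil n^\zeta\rceil$ given, equally spaced values $\gamma\in(0,1]$ in time $O(n^2K^{1-\varepsilon})$. This holds even if values and stamps are integers of at most $\log^2n$ bits and $B$ has stamps $1,2,3,\dots$.

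Proof: Take a formula of width $\omega$ on $\nu$ variables. Set aside two sets of $\lfloor\nu/(2+\zeta)\rfloor$ variables, and let $I$ be the number of assignments of each set. The index $\alpha\le I$ enumerates the assignments of the first set. The index $\beta\le J=2I$ enumerates those of the second set twice, with period $I$. Group the remaining variables as in Section V. Then
$$X=D^m\le2^{(g+1)m}\le I^\zeta\,2^{O(\sqrt\nu)} .$$

We use the following script, with $x_0=X/2$. It makes $D^\omega$ free moves, then a check that charges 1 if $r\ne0$, and then runs all the clause scripts. The check of a clause $\chi$ is switched on exactly when $\alpha$ does not satisfy $\chi$. Its table is $f_\chi$ if $\beta$ does not satisfy $\chi$, and 0 otherwise. All other switches are on.

Let $x=y+X/2$, and consider faithful runs. If the free moves end at $r=0$, the checks charge the number of clauses violated by $(\alpha,\beta,y)$. If they end elsewhere, the checks charge at least 1. They charge exactly 1 if the free moves end at $r=D^\omega$, because every later check then sees $r>D^\omega/2$. By Proposition 3,
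$$V_{\alpha,\beta}(x)=\begin{cases}\Phi(x)&\text{if }(\alpha,\beta,y)\text{ satisfies the formula},\\ \Phi(x)+1&\text{otherwise.}\end{cases}$$

Every pair of assignments of the first two sets occurs in one of the shifts $\beta_\alpha=\alpha+j$ with $0\le j<I$. So the minimum in (1) is at most $I(\Phi(x)+1)-1$ if $y$ extends to a satisfying assignment. Otherwise it equals $I(\Phi(x)+1)$. Since $\Phi(x)$ is explicit, the $X$ distances at $\gamma=(j-\frac12)/X$, for $j=1,\dots,X$, decide the formula.

By (5) and Proposition 2, we have $I\le n\le I\,2^{O(\sqrt\nu)}$. All numbers have $O(\nu^{3/2})$ bits, which is at most $\log^2n$ for large $\nu$. The $X$ values of $\gamma$ split into $2^{O(\sqrt\nu)}$ batches of at most $K$ consecutive values. The supposed algorithm would therefore decide the formula in total time
$$I^{\,2+\zeta-\zeta\varepsilon}\,2^{O(\sqrt\nu)}\le2^{\left(1-\frac{\zeta\varepsilon}{2+\zeta}\right)\nu+O(\sqrt\nu)} .$$
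The saving in the exponent does not depend on $\omega$, which contradicts SETH. □

In particular, under SETH, no polynomial-time preprocessing of two series with arbitrary stamps allows a new stiffness to be evaluated in time $O(n^{2-\varepsilon})$. To see this, take $\zeta$ larger than the exponent of the preprocessing.

# VII. Proposition 5: Under ETH, exact tuning has complexity $n^{\Theta(\log n)}$

*Proposition 5:*

(a) For $S$ labeled series, the parameters in $[0,1]\times(0,1]$ that minimize the leave-one-out error of the nearest neighbor rule can be found in $S^{O(1)}n^{O(\log n)}$ operations. The bound is polynomial if the stamps are integers bounded by a fixed polynomial in $n$.

(b) Assume ETH. No algorithm decides in time $n^{o(\log n)}$, given three series $A,B,C$, whether some $(\lambda,\gamma)\in[0,1]\times(0,1]$ satisfies

$$\delta_{\lambda,\gamma}(A,B)<\delta_{\lambda,\gamma}(A,C). \quad (6)$$

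This holds for integer values and stamps of $O(\log^3n)$ bits, and also when $\lambda\in[0,1]$ is fixed. The same lower bound applies to the problem in (a) with arbitrary stamps, where ties count as errors.

Proof of (a): We use Gusfield's doubling argument [13]. Augment the alignment graph with a counter of the edges that carry $\lambda$, and then set $\lambda=0$. The new graph has $R=O(n^3)$ vertices, and its edge lengths are affine in $\gamma$.

Between two vertices, the least length of a path with at most $2j$ edges is a minimum over $R$ midpoints. Each term is a sum of two such concave functions for paths with at most $j$ edges. So each doubling of $j$ multiplies the number of pieces by at most $2R$. After $O(\log n)$ doublings we restore the term in $\lambda$ for each value of the counter. This expresses $\delta_{\lambda,\gamma}$ as the minimum of $n^{O(\log n)}$ explicit affine functions of $(\lambda,\gamma)$. With polynomially bounded integer stamps, all slopes in $\gamma$ are polynomially bounded integers, so only $n^{O(1)}$ functions arise.

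Collect these functions for all pairs of series, and draw every line on which two distinct ones agree. The lines cut the parameter square into $S^{O(1)}n^{O(\log n)}$ faces, counting vertices and edges. All comparisons between distances are constant on each face. It suffices to test one point per face.

Proof of (b): Take a 3-SAT formula and group all its $\nu$ variables. We use $2\times2$ arrays with all switches on. The script is one initial check followed by the clause scripts. Column $\beta$ uses $x_0=X/2+(-1)^\beta/8$, which affects only the tables. The minimum in (1) is then the sum of the values of the two columns. Let $V^0_\beta$ be the value of column $\beta$ when all checks are zero.

To obtain $B$, we give the clause checks the tables $2f_\chi$ and make the initial check zero. Call the resulting values $V_\beta$. Since checks are nonnegative, $V_\beta\ge V_\beta^0$ for every $x$.

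To obtain $C$, we make all checks zero except the initial check of column 1, which charges the constant 1.

Proposition 2 gives the same $A$, $N$ and $\kappa$ in both cases. Hence, for all $\lambda\in[0,1]$ and $\gamma=x/X$, the quantity $\bigl(\delta_{\lambda,\gamma}(A,B)-\delta_{\lambda,\gamma}(A,C)\bigr)/N$ is within $1/2$ of
$$\Psi(x)=\bigl(V_1(x)-V_1^0(x)\bigr)+\bigl(V_2(x)-V_2^0(x)\bigr)-1 .$$

**1st Case:** $y$ satisfies the formula and $x=y+X/2$. Both columns have $|\xi-y|=1/8$. By Proposition 3 we get $V_\beta=V^0_\beta$ for both. Thus $\Psi(x)=-1$ and (6) holds.

**2nd Case:** $y$ violates a clause and $|x-y-X/2|\le1/2$. At least one column has $|\xi-y|\le3/8$. For this column Proposition 3 gives $V_\beta\ge V_\beta^0+2$. Thus $\Psi(x)\ge1$, and the reverse of (6) holds strictly.

Every $x\in[0,X]$ is within $1/2$ of some $y+X/2$ with $|y|<X/2$. So, for each $\lambda\in[0,1]$, inequality (6) has a solution $\gamma\in(0,1]$ if and only if the formula is satisfiable.

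By (5) and since $n\ge D$, we have $n=2^{\Theta(\sqrt\nu)}$, and the numbers have $O(\log^3n)$ bits. An algorithm running in time $n^{o(\log n)}$ would solve 3-SAT in time $2^{o(\nu)}$.

Finally, give one label to $A$ and two copies of $B$, and another label to two copies of $C$. The copies classify each other correctly. The leave-one-out error is therefore zero exactly when (6) holds. □

# VIII. Proposition 6: The number of linear pieces and the VC dimension

*Proposition 6:* Fix $\lambda\in[0,1]$ and allow arbitrary time stamps.

(a) The largest number of linear pieces of $\gamma\mapsto\delta_{\lambda,\gamma}(A,B)$, over series of length at most $n$, is $n^{\Theta(\log n)}$.

(b) For each $\gamma\in(0,1]$, consider the set of triples of series of length at most $n$ that satisfy (6). This family of sets has VC dimension $\Theta(\log^2n)$. The same holds if $\lambda$ also varies in $[0,1]$.

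Proof: The upper bound in (a) was shown in the proof of Proposition 5(a). The same proof shows that $S$ triples admit at most $S^{O(1)}n^{O(\log n)}$ patterns of outcomes of (6). If they are shattered, this number is at least $2^S$, so $S=O(\log^2n)$.

For the lower bounds, fix a grouping of $\nu$ variables. For each $j\le\nu$, apply the construction of Proposition 5(b) to the formula whose only clause is the $j$-th variable. All $\nu$ triples use the same $X$ and have length $n=2^{O(\sqrt\nu)}$.

At $\gamma=(y+X/2)/X$, the $j$-th triple satisfies (6) if $y$ makes the $j$-th variable true. Otherwise it satisfies the strict reverse inequality. So these $\nu=\Omega(\log^2n)$ triples are shattered.

All $2^\nu$ patterns occur as $\gamma$ increases. For some triple, the difference of the two distances therefore changes sign at least $(2^\nu-1)/\nu$ times. One of these two distances has $\Omega(2^\nu/\nu)=n^{\Omega(\log n)}$ pieces. □

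# IX. Conclusion

For exact computation, the two parameters of the time warp edit distance behave differently.

- Evaluations for many gap penalties or time offsets share a polynomial part of their work, whatever the time stamps. All gap penalties together cost $\tilde O(n^{8/3})$.
- The stiffness admits a similar saving on regularly sampled series.
- With arbitrary time stamps, grid search over the stiffness admits no polynomial improvement under SETH, and exact tuning has complexity $n^{\Theta(\log n)}$ under ETH.

The hard instances use very uneven time stamps, and the lower bounds do not cover approximate evaluation. We do not know whether the exponents $2/3$ and $4/5$ in Proposition 1 are optimal.
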